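# The Price of an Edge-Specific P-Value in the PC and FCI Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC-p algorithm of Strobl, Spirtes and Visweswaran assigns a p-value to each arrow of a causal graph by combining the p-values of conditional independence (CI) tests, assuming that these tests make no Type II errors. We determine how small such a p-value can be. If every true dependence among $d$ variables is detected with p-value $\varepsilon$, then the smallest valid p-value that can be guaranteed for an arrow is exactly $(d-2)\varepsilon$. The rule attaining this bound needs the Type II assumption for only two tests per arrow, and one test does not suffice. For rules restricted to the tests that PC-p uses, the optimal factor is of order $d^2$. With latent confounders, every rule needs a factor of order at least $d^2/\log d$. A p-value for one arrowhead of FCI therefore costs almost as much as family-wise control of the whole graph. We also find, up to a constant, the best linear threshold for controlling the false discovery rate (FDR) across arrows.

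## 1. Introduction

Scientists who run a causal discovery algorithm often care about a few arrows in its output, and they want to know how strongly the data support each one. The PC algorithm (Spirtes et al., 2000) does not tell them. Strobl, Spirtes and Visweswaran (2016) therefore proposed PC-p, which passes CI p-values through the orientation rules of PC by taking maxima and sums. Their analysis assumes faithfulness and a zero Type II error rate, and it allows any dependence among the tests. They conjectured that maxima and sums would also suffice for FCI, which permits latent confounders.

The evidence for an arrow may however lie anywhere in the graph, and the algorithm finds it by searching. A valid p-value must pay for this search. To measure the cost, suppose that every CI test reaches the right decision and every dependence receives the p-value $\varepsilon$. We say that a rule has *price* $c$ if it then gives every true arrow a p-value of at most $c\varepsilon$. A Bonferroni correction over all pairs of variables has price $\binom d2$, and it protects the entire graph at once. An edge-specific p-value is worthwhile to the extent that it costs less.

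Adjacencies are well understood in this respect. The largest p-value over the conditioning sets of a pair has price one (Tsamardinos and Brown, 2008; Li and Wang, 2009). Bortolato and Roma (2026) give an e-value version, and they note that correcting only for the surviving edges is invalid.

Recent work on orientations concerns the graph as a whole. Kang et al. (2026) construct confidence regions for the equivalence class. Jahn et al. (2026) dispense with the Type II assumption for the CI tests and control an FDR defined through model inclusion, which does not count false arrows individually. They charge errors to a fixed list of true independences, one per non-adjacent pair, following Kočka et al. (2001). We use the same device with a much shorter list. We know of no earlier lower bound on the price of an arrow, and of no valid rule with subquadratic price.

Another line of work derives orientations directly from CI statements. Examples include Y-structures (Mani et al., 2006), the proxy rules of Shiragur et al. (2024), and the logic of Claassen and Heskes (2011), which reaches every orientation by chaining inferences. Our certificates use the same elementary inferences. We show that two independences always suffice, and that a false certificate must reject one of only $d-2$ fixed true hypotheses.

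In this paper, we obtain the following prices.

| Claim | CI p-values used | Optimal price |
|---|---|---|
| Arrow of PC | all | exactly $d-2$ (Theorem 6) |
| Arrow of PC | pairs within distance two, as in PC-p | between $d(d-2)/12$ and $\binom d2$ (Theorem 8) |
| Arrowhead of FCI | all | between $(1-o(1))\,d^2/(8\log_2 d)$ and $\binom d2$ (Theorem 12) |

Section 3 gives two general bounds. Section 4 treats PC, and it shows that the formulas of PC-p are too small on some graphs and exponentially too large on others. Section 5 gives the construction for FCI, and Section 6 treats the FDR. The Appendix shows that a polynomial price persists for arbitrary statistics of Gaussian data.

## 2. Preliminaries

### 2.1 Causal Graphs

All graphs have the same $d\ge3$ vertices. We write $\mathrm{Pa}(X)$ for the parents of a set $X$ and $\mathrm{An}(X)$ for its ancestors, which include $X$ itself. A *v-structure* is a triple $x\to c\leftarrow y$ with $x$ and $y$ non-adjacent. A path is *induced* if only its consecutive vertices are adjacent.

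Latent confounders are represented by *ancestral graphs*. These have directed and bidirected edges, no directed cycle, and no bidirected edge between a vertex and one of its ancestors. Directed acyclic graphs (DAGs) are a special case. A *district* is a connected component of the bidirected part, possibly a single vertex. The *augmented graph* $M_G(X)$ is the undirected graph on $\mathrm{An}(X)$ formed by placing a clique on $D\cup \mathrm{Pa}(D)$ for each district $D$ of $G[\mathrm{An}(X)]$. For a DAG, this is the moral graph of $G[\mathrm{An}(X)]$. Note that $M_G(X)\subseteq M_G(X')$ whenever $X\subseteq \mathrm{An}(X')$.

A *test* is a triple $(x,y\mid S)$ with distinct *endpoints* $x,y\notin S$. Let $I(G)$ be the set of tests whose endpoints are d-separated (more generally, m-separated) by $S$ in $G$. We use the following criterion throughout (Lauritzen et al., 1990; Richardson and Spirtes, 2002):

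$$(x,y\mid S)\in I(G)\iff \text{every path from $x$ to $y$ in $M_G(\{x,y\}\cup S)$ meets $S$.}\tag{1}$$

A pair of vertices is *inseparable* if no test with these endpoints lies in $I(G)$. In a DAG, this means that the pair is adjacent.

We will often *attach a leaf* to a DAG by adding an edge $Y\to c$ out of an isolated vertex $Y$. No path passes through $Y$, and $Y$ descends from no other vertex. Every test which this removes from $I(G)$ therefore has $Y$ as one endpoint, with the other in the component of $c$.

### 2.2 The PC and FCI Algorithms

Graphs $G$ and $H$ are *equivalent* if $I(G)=I(H)$. The CPDAG of a DAG $G$ keeps the direction of each edge on which all equivalent DAGs agree and leaves the other edges undirected. We call its directed edges the *arrows* of $G$. PC finds them by orienting the v-structures and then repeatedly turning an undirected edge $A-B$ into $A\to B$ in the following situations:

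1. $C\to A$ for some $C$ non-adjacent to $B$.
2. $A\to C\to B$ for some $C$.
3. $A-C\to B$ and $A-D\to B$ for some non-adjacent $C,D$.

This procedure finds exactly the arrows (Meek, 1995). The undirected components of a CPDAG are chordal and can be oriented independently, starting from any vertex (Andersson et al., 1997). Hence, for each $B$, some equivalent DAG directs all undirected edges at $B$ away from $B$.

An ancestral graph *has the arrowhead* $A\,{*\!\!\to}\,B$ if $A$ and $B$ are inseparable and $B\notin \mathrm{An}(A)$ in every equivalent ancestral graph. FCI finds exactly these arrowheads (Zhang, 2008). To orient edges, both algorithms need only the inseparable pairs and any one separating set for each remaining pair.

### 2.3 Hypothesis Testing

An *input* $p=(p_t)$ lists a p-value for every test $t$. Fix $\alpha\in(0,1)$, and call $t$ *accepted* if $p_t>\alpha$. A distribution of inputs is *admissible* for a graph $H$ if:

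- **(V)** $\Pr(p_t\le s)\le s$ for all $t\in I(H)$ and $s\ge0$;
- **(Z)** $p_t\le\alpha$ almost surely for all $t\notin I(H)$.

This is the setting of Strobl et al. (2016). Condition (V) says that the CI tests are valid, and (Z) combines faithfulness with a zero Type II error rate.

Fix $A$ and $B$. A *rule* is a measurable function $F$ from inputs to $[0,1]$, so all formulas below are capped at one. The rule is *valid* if $\Pr(F\le s)\le s$ for all $s$, under every distribution that is admissible for a DAG without the arrow $A\to B$.

For $0<\varepsilon\le\alpha$, the *ideal input* $p^{G,\varepsilon}$ equals $1$ on $I(G)$ and $\varepsilon$ elsewhere. The *price* of $F$ is

$$\max_{G}\ \limsup_{\varepsilon\to0}\ \frac{F(p^{G,\varepsilon})}{\varepsilon},$$

where $G$ ranges over the DAGs with the arrow $A\to B$. For FCI, we replace DAGs and arrows by ancestral graphs and arrowheads.

### 2.4 False Discovery Rate

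A *procedure* maps an input to a set of $R$ reported arrows. If $V$ of them are not arrows of the true DAG, then its FDR is $\mathbb E[V/\max(R,1)]$. It *controls the FDR at level* $q\in(0,1)$ if this is at most $q$ for every DAG and every admissible distribution. We write $h_m=\sum_{i=1}^m 1/i$.

## 3. General Bounds on the Price

The two bounds in this section apply to both PC and FCI.

### 3.1 Union Bound

We first record the Bonferroni baseline. If the accepted tests form the set $I(G)$ for some $G$ with the arrow, let $F_0(p)$ be $\binom d2$ times the largest p-value of a test whose endpoints are inseparable in $G$. Otherwise let $F_0(p)=1$.

**Proposition 1.** *The rule $F_0$ is valid and has price $\binom d2$.*

**Proof.** The price is immediate. Let $H$ lack the arrow, and fix one test in $I(H)$ for each separable pair of $H$. If $F_0<1$, then (Z) gives $I(G)\subseteq I(H)$. If the two graphs had the same inseparable pairs, the separating sets of $G$ would serve for both, and $H$ would have the arrow. Some pair is therefore inseparable in $G$ but separable in $H$. Thus $F_0$ is at least $\binom d2$ times the p-value of one of the fixed tests, and the union bound gives validity. ∎

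The fixed tests do not depend on $A$ and $B$, so this rule also controls the family-wise error rate across all arrows.

### 3.2 Packing Bound

Our lower bounds adapt the classical argument that a union bound is sharp for disjoint events (see Hommel, 1983). The work lies in finding suitable graphs.

**Proposition 2.** *Suppose that $H$ lacks the arrow and $G_1,\dots,G_N$ have it. Suppose also that $I(G_a)\subseteq I(H)$ for all $a$, and that the sets $I(H)\setminus I(G_a)$ are pairwise disjoint. Then every valid rule satisfies $\max_a F(p^{G_a,\varepsilon})\ge N\varepsilon$ for all $\varepsilon\le\min(\alpha,1/N)$.*

**Proof.** Draw each input $p^{G_a,\varepsilon}$ with probability $\varepsilon$, and draw $p^{H,\varepsilon}$ otherwise. A test outside $I(H)$ always has p-value $\varepsilon$. A test in $I(H)$ has p-value $\varepsilon$ with probability at most $\varepsilon$, and p-value $1$ otherwise. The distribution is therefore admissible for $H$. With $s=\max_aF(p^{G_a,\varepsilon})$, validity gives $N\varepsilon\le\Pr(F\le s)\le s$. ∎

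## 4. Edge-Specific P-Values for PC

### 4.1 V-Structures

Let $H$ consist of the single edge $A\to B$, which is undirected in its CPDAG. For each of the $d-2$ other vertices $u$, form $G_u$ by attaching the leaf $u\to B$. Then $A\to B$ is an arrow of $G_u$, and every test in $I(H)\setminus I(G_u)$ joins $u$ to $A$ or $B$. Proposition 2 gives

$$\max_uF(p^{G_u,\varepsilon})\ge(d-2)\varepsilon\tag{2}$$

for every valid rule and all small $\varepsilon$.

The formulas of PC-p (Strobl et al., 2016, Table 1) return $\varepsilon$ on each of these inputs. They therefore do not define a valid p-value for the arrow when $d\ge4$. Their union bound is correct for a list of v-structures fixed in advance, but PC-p selects the list from the data.

The same formulas can also be far too large. Arrange the vertices in $d/2$ layers of two, with all edges from each layer to the next. Join the two vertices of every layer except the first. Rule 1 then adds two equal terms at each layer, so the last arrows receive $2^{d/2-2}\varepsilon$.

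We now show that the factor in (2) suffices for every graph, however long the derivation of the arrow.

### 4.2 Orientation Rules

Call an edge $A\to B$ of a DAG *primary* if there is a v-structure $x\to c\leftarrow y$ with $A\in \mathrm{An}(\{x,y\})$ and $c\in \mathrm{An}(B)$. Call it *secondary* if it is the last edge of an induced directed path which has at least two edges and begins with a primary edge.

**Lemma 3.** *Every arrow is primary or secondary.*

**Proof.** We use induction on the order in which PC orients the edges. The edges of a v-structure are primary.

*Rule 1.* If $C\to A$ is primary, then the path $C\to A\to B$ makes $A\to B$ secondary. Otherwise, $C\to A$ is secondary through a path $u\to\cdots\to C\to A$. If $A$ is the only vertex of this path adjacent to $B$, we append $B$. If another vertex $w$ is adjacent to $B$, then $w\to B$ by acyclicity. Moreover $w\ne C$, so $w$ is not adjacent to $A$. The v-structure $w\to B\leftarrow A$ then makes $A\to B$ primary.

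*Rule 2.* If $A\to C$ is primary, then so is $A\to B$, because $\mathrm{An}(C)\subseteq \mathrm{An}(B)$. Otherwise, $A\to C$ is secondary through a path $u\to\cdots\to A\to C$. If no vertex before $A$ is adjacent to $B$, we replace $C$ by $B$. If some vertex $w$ before $A$ is adjacent to $B$, then $w\to B\leftarrow C$ is a v-structure with $A\in \mathrm{An}(C)$, so $A\to B$ is primary.

*Rule 3.* The edges $A-C$ and $A-D$ are undirected, so $C\to A\leftarrow D$ is not a v-structure. Hence $A$ is a parent of $C$ or of $D$ in the DAG. The v-structure $C\to B\leftarrow D$ then makes $A\to B$ primary. ∎

### 4.3 Certificates

We next express Lemma 3 in terms of tests alone. A *route* from $z_0$ is a sequence of distinct vertices $(z_0,\dots,z_r)$ with $r\ge1$ and $z_r=B$. A *certificate* for $A\to B$ consists of:

1. a test $(x,y\mid S)$, with routes from $x$ and from $y$ that avoid $S$;
2. a vertex $u\in\{x,y\}\cup S$;
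3. if $u\neq A$, a test $(u,B\mid T)$, with a route from $u$ that meets $T$ in no vertex other than $A$.

The one or two tests named here are the *trusted* tests. The *scored* tests are all tests with endpoints $A$ and $B$, together with the tests

$$(z_i,B\mid Q),\qquad 0\le i<r,\qquad Q\cap\{z_i,\dots,z_r\}=\emptyset,$$

for each route of the certificate. The *score* is the largest p-value of a scored test.

**Lemma 4.** *Every arrow of a DAG $G$ has a certificate whose trusted tests lie in $I(G)$ and whose scored tests lie outside $I(G)$.*

**Proof.** If $A\to B$ is primary, let $u=A$. If it is secondary, let $u$ be the first vertex of its path. In both cases there is a v-structure $x\to c\leftarrow y$ with $u\in \mathrm{An}(\{x,y\})$ and $c\in \mathrm{An}(B)$.

Put $S=\mathrm{An}(\{x,y\})\setminus\{x,y\}$. By acyclicity, $x$ and $y$ have no common child in $S$, so $(x,y\mid S)\in I(G)$ by (1). As routes, take directed paths from $x$ and from $y$ that pass first to $c$ and then continue to $B$. They avoid $S$, again by acyclicity.

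In the secondary case, $u$ is an ancestor of $B$ but not a parent, so $(u,B\mid \mathrm{Pa}(B))\in I(G)$. The induced path from $u$ meets $\mathrm{Pa}(B)$ only in $A$, and we take it as the third route.

All routes are directed paths, and $A$ is adjacent to $B$. The endpoints of every scored test are therefore d-connected. ∎

The next lemma is the main step. Its list of tests depends on the true graph, but not on the certificate.

**Lemma 5.** *For every DAG $H$ and vertex $B$, there is a set $\mathcal T_B\subseteq I(H)$, consisting of one test $(z,B\mid T_z)$ for each vertex $z\ne B$ non-adjacent to $B$, with the following property. If $A\to B$ is not an arrow of $H$, then every certificate for $A\to B$ whose trusted tests lie in $I(H)$ scores a test of $\mathcal T_B$.*

**Proof.** Replace $H$ by an equivalent DAG in which the undirected edges at $B$ point away from $B$. Write $M_z=M_H(\{z,B\})$. For $z$ non-adjacent to $B$, let $T_z$ be the set of neighbors of $z$ in $M_z$. By acyclicity, $z$ and $B$ have no common child in $\mathrm{An}(\{z,B\})$. Hence $B\notin T_z$, and $(z,B\mid T_z)\in I(H)$ by (1).

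Suppose that a certificate as in the statement scores none of these tests. Then $A$ is adjacent to $B$, and our choice of $H$ gives $B\to A$.

We claim that, for each route $(z_0,\dots,z_r)$ and each $i<r$, the graph $M_{z_i}$ contains a path from $z_i$ to $B$ within $\{z_i,\dots,z_r\}$. We use downward induction on $i$. The claim is immediate if $z_i$ is adjacent to $B$. Otherwise the test $(z_i,B\mid T_{z_i})$ is not scored, so $T_{z_i}$ contains some $z_j$ with $i<j<r$. Then $z_j\in \mathrm{An}(\{z_i,B\})$, so $M_{z_j}\subseteq M_{z_i}$. The edge from $z_i$ to $z_j$, followed by the path for $z_j$, proves the claim.

We next show that $A\in \mathrm{An}(u)$. This is clear if $u=A$. Otherwise, the claim gives a path from $u$ to $B$ in $M_u\subseteq M_H(\{u,B\}\cup T)$ which uses only vertices of the route from $u$. Since $(u,B\mid T)\in I(H)$, this path meets $T$, so it contains $A$. Thus $A\in \mathrm{An}(\{u,B\})$, and $B\to A$ forces $A\in \mathrm{An}(u)$.

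It follows that $B\in \mathrm{An}(\{x,y\}\cup S)$. Hence $M_H(\{x,y\}\cup S)$ contains both $M_x$ and $M_y$. By the claim, it contains paths from $x$ to $B$ and from $y$ to $B$ that avoid $S$. This contradicts $(x,y\mid S)\in I(H)$. ∎

### 4.4 Analysis of the Bound

Let $F^*(p)$ be $d-2$ times the smallest score of a certificate for $A\to B$ whose trusted tests are accepted. Let $F^*(p)=1$ if no such certificate exists.

**Theorem 6.** *The rule $F^*$ is valid and has price $d-2$. No valid rule has a smaller price.*

**Proof.** Let $H$ lack the arrow. By (Z), accepted tests lie in $I(H)$. If $A$ is adjacent to $B$, then $|\mathcal T_B|\le d-2$, and Lemma 5 shows that each eligible certificate has score at least $\min_{t\in\mathcal T_B}p_t$. If $A$ is not adjacent to $B$, then every certificate scores the single test $(A,B\mid T_A)$. In both cases, (V) and the union bound give validity.

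Lemma 4 gives $F^*(p^{G,\varepsilon})\le(d-2)\varepsilon$ whenever $G$ has the arrow. Inequality (2) gives the lower bound. ∎

Validity does not require the minimization. We may use any one eligible certificate, such as the one that Lemmas 3 and 4 extract from the output of PC. We may also restrict the scored conditioning sets for $z$ to vertices within distance two of $z$ in the estimated skeleton, since under (Z) these include $T_z$. If that skeleton has maximum degree $\Delta$, then at most $d\,2^{\Delta^2}$ tests are scored per arrow.

The proof uses (Z) only for the trusted tests. To make this precise, let $J(p)$ be a set of accepted tests chosen from the input. We say that $F$ *relies only on* $J$ if (V) alone implies

$$\Pr\big(F\le s\ \text{ and }\ J\subseteq I(H)\big)\le s$$

for every $s$ and every DAG $H$ without the arrow. The error probability then exceeds $s$ by at most the probability of a Type II error in $J$.

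**Proposition 7.** *The rule $F^*$ relies on at most two tests. If $d\ge4$, every rule that relies on at most one test has infinite price.*

**Proof.** For the first claim, take $J$ to be the trusted tests of a minimizing certificate and repeat the proof of Theorem 6.

For the second, let $G$ have the edges $x\to A\leftarrow y$ and $A\to B$. Any further vertices remain isolated throughout. Up to exchanging $x$ and $y$, the separations among the four vertices are

$$(x,y\mid\emptyset),\qquad(x,B\mid \{A\}),\qquad(x,B\mid \{A,y\}).$$

Take the complete DAG in the order $(x,y,B,A)$, $(B,A,x,y)$ or $(B,A,y,x)$ respectively, and delete the edge between the endpoints of the test. The resulting DAG contains $B\to A$, and the given test is its only separation among the four vertices.

Hence, if $|J(p^{G,\varepsilon})|\le1$, some $H$ without the arrow satisfies $J(p^{G,\varepsilon})\subseteq I(H)\subseteq I(G)$. The constant input $p^{G,\varepsilon}$ satisfies (V) for $H$, which forces $F(p^{G,\varepsilon})=1$. ∎

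### 4.5 Local Tests

The rule $F^*$ tests $B$ against distant ancestors, where dependence may be weak. We show that such tests cannot be avoided.

Form $\tilde p^{G,\varepsilon}$ from $p^{G,\varepsilon}$ by raising $\varepsilon$ to $\alpha$ for every test whose endpoints are more than two edges apart in $G$. Call a rule or procedure *local* if it always gives the same output on these two inputs. PC-p is local, because it combines p-values only for adjacent pairs and for the ends of v-structures. The rule $F_0$ is also local.

**Theorem 8.** *The smallest price of a valid local rule lies between $d(d-2)/12$ and $\binom d2$.*

**Proof.** Proposition 1 gives the upper bound. For the lower bound, put $m=\lceil d/2\rceil$. Let $H$ be the path $X_1\to\cdots\to X_m$ together with $d-m$ isolated vertices, where $A=X_{m-1}$ and $B=X_m$. This DAG has no arrows.

For each isolated $Y$ and each $i\in\{2,5,8,\dots\}$ with $i\le m$, form $G_{i,Y}$ by attaching the leaf $Y\to X_i$. The v-structure at $X_i$ and Rule 1 make $A\to B$ an arrow. The number of these graphs is

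$$N=(d-m)\lceil(m-1)/3\rceil\ge d(d-2)/12.$$

Let $N\varepsilon\le\alpha$. Draw each $\tilde p^{G_{i,Y},\varepsilon}$ with probability $\varepsilon$, and draw $p^{H,\varepsilon}$ otherwise. A test in $I(H)$ receives $\varepsilon$ from $G_{i,Y}$ only if it joins $Y$ to $X_{i-1}$, $X_i$ or $X_{i+1}$. This happens for at most one pair $(i,Y)$. Also, its p-value is below one with probability at most $N\varepsilon\le\alpha$. Tests outside $I(H)$ always receive at most $\alpha$. The distribution is therefore admissible for $H$. As in Proposition 2, a valid rule returns at least $N\varepsilon$ on one of the $N$ inputs. ∎

Thus any repair of PC-p that keeps its choice of tests costs as much as family-wise control, up to a constant factor.

## 5. Edge-Specific P-Values for FCI

In a DAG, one test per vertex exposes every false certificate for an arrow. We now construct an ancestral graph in which nearly $d^2$ different spurious edges create the same arrowhead, while no test exposes two of them.

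### 5.1 Construction

Let $r\ge2$, and let $C_1,\dots,C_m$ be distinct subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$. None of these sets contains another. We use the vertices

$$A,\quad B,\quad \theta_i,\quad g_{i\ell},\quad b_j,\quad \gamma_j\qquad(1\le i\le a,\ \ 1\le\ell\le r,\ \ 1\le j\le m).$$

Let $Z$ be the set of all $b_j$ and $\gamma_j$. All of our graphs share the following edges:

- $\theta_i\to g_{i\ell}$ for all $i,\ell$;
- $g_{i\ell}\to b_j$ and $g_{i\ell}\to\gamma_j$ when $\ell\in C_j$;
- $g_{i\ell}\leftrightarrow b_j$ and $g_{i\ell}\leftrightarrow\gamma_j$ when $\ell\notin C_j$;
- $b_j\to\gamma_j$ for all $j$, and $b_j\leftrightarrow b_{j'}$ for $j\ne j'$;
- $A\to z$ for all $z\in Z$.

The graphs differ as follows:

- $H$ also has $B\to A$, and $B\to z$ for all $z\in Z$.
- $G_0$ instead has $A\to B$, and $B\leftrightarrow z$ for all $z\in Z$.
- $G_{ij}$ is $G_0$ with the additional edge $\theta_i\to b_j$.

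All of these graphs are ancestral. Since $\theta_i$ is already an ancestor of $b_j$ in $G_0$, the additional edge changes no ancestral relation.

The sets $C_j$ serve the following purpose. A test that could expose edges into both $b_j$ and $b_{j'}$ must have both among its ancestors. This opens a path $\theta_i\to g_{i\ell}\leftrightarrow b_j$ with $\ell\in C_{j'}\setminus C_j$, and that path hides the edge $\theta_i\to b_j$.

### 5.2 Analysis of the Construction

**Lemma 9.** *$I(H)=I(G_0)$. Consequently, $G_0$ lacks the arrowhead $A\,{*\!\!\to}\,B$.*

**Proof.** Consider a test $(x,y\mid S)$ and put $X=\{x,y\}\cup S$. Suppose first that $X$ avoids $Z$, so that its ancestors do too. In both augmented graphs, $A$ and $B$ have no edges to other vertices and are adjacent when both are present. The remaining parts coincide, so the test has the same status in both graphs.

Now suppose that $X$ meets $Z$, and put $W=\mathrm{An}_H(X)$. Let $D$ be the union of the districts of $H[W]$ that meet $Z$, and put $K=D\cup \mathrm{Pa}_H(D)$. Then $A,B\in K$. We show that $K$ is a clique of $M_H(X)$. Recall that $\gamma_j\in W$ implies $b_j\in W$.

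- Suppose that $W$ contains at least two of the $b_j$. For distinct $b_j,b_{j'}\in W$, choose $\ell\in C_{j'}\setminus C_j$. Then $g_{1\ell}\in W$ and $b_j\leftrightarrow g_{1\ell}\leftrightarrow\gamma_j$. Since also $b_j\leftrightarrow b_{j'}$, the set $D$ is a single district.
- Suppose that $W$ contains exactly one $b_j$, and some $g_{i\ell}$ with $\ell\notin C_j$. The same path shows that $D$ is a single district.
- Otherwise $D=\{b_j\}$ or $D=\{b_j,\gamma_j\}$. Then $K$ consists of $b_j$ and its parents, or of $\gamma_j$ and its parents.

In each case $K$ is a clique. The districts outside $D\cup\{A,B\}$, and their parents, are the same in $H$ and $G_0$.

If $B\in X$, then $\mathrm{An}_{G_0}(X)=W$, and $D\cup\{B\}$ is a district of $G_0[W]$ with clique $K$. The two augmented graphs are then equal. If $B\notin X$, then $M_{G_0}(X)$ is $M_H(X)$ with $B$ deleted. The neighbors of $B$ form the clique $K\setminus\{B\}$, so this deletion does not affect (1).

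The final statement holds because $B\to A$ in $H$. ∎

**Lemma 10.** *Each $G_{ij}$ has the arrowhead $A\,{*\!\!\to}\,B$.*

**Proof.** Let $S=\mathrm{Pa}(\gamma_j)$. This set contains $A$ and $b_j$, but neither $B$ nor $\theta_i$. Within $\mathrm{An}(\gamma_j)$, the vertex $\gamma_j$ has no children and no bidirected edges. Hence $(\theta_i,\gamma_j\mid S)\in I(G_{ij})$ by (1). On the other hand, the path

$$\theta_i\to b_j\leftrightarrow B\leftrightarrow\gamma_j$$

shows that $(\theta_i,\gamma_j\mid S\cup\{B\})\notin I(G_{ij})$.

Suppose that $B\in \mathrm{An}(A)$ in an equivalent graph. The two tests would then have the same augmented graph, and the first separation would imply the second. This is a contradiction. Finally, $A$ and $B$ are adjacent and hence inseparable. ∎

**Lemma 11.** *We have $I(G_{ij})\subseteq I(G_0)$, and the sets $I(G_0)\setminus I(G_{ij})$ are pairwise disjoint.*

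**Proof.** Adding an edge only enlarges the augmented graphs, which gives the inclusion. Now let $t=(x,y\mid S)$ lie in $I(G_0)\setminus I(G_{ij})$. Let $W$ be the set of ancestors of $\{x,y\}\cup S$, and let $M$ and $M'$ be the corresponding augmented graphs of $G_0$ and $G_{ij}$.

Since $M\ne M'$, we have $b_j\in W$. Let $D$ be the district of $b_j$ in $G_0[W]$, and put $K=D\cup \mathrm{Pa}_{G_0}(D)$. Then $M'$ arises from $M$ by joining $\theta_i$ to the clique $K$, so $\theta_i\notin K$.

It follows that $W$ contains no $g_{i\ell}$ with $\ell\notin C_j$, since such a vertex would lie in $D$ and have $\theta_i$ as a parent. Every $b_{j'}$ and $\gamma_{j'}$ with $j'\ne j$ has such a vertex as a parent, so none of them lies in $W$. Thus $t$ determines $j$.

Moreover, the vertices $g_{i\ell}$ with $\ell\in C_j$ have no bidirected edges within $W$. They are therefore exactly the neighbors of $\theta_i$ in $M$, and they all lie in $K$. The neighborhood of $\theta_i$ in $M'$ is thus the clique $K$. A shortest path from $x$ to $y$ in $M'$ that avoids $S$ must contain $\theta_i$, since no such path exists in $M$. It cannot have $\theta_i$ as an interior vertex. Hence $\theta_i\in\{x,y\}$.

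Suppose finally that $t\notin I(G_{i'j})$ for some $i'\ne i$. The same conclusions hold for $i'$, so $\{x,y\}=\{\theta_i,\theta_{i'}\}$ and $\theta_{i'}\notin K$. The path in $M'$ must then enter $\theta_{i'}$ from some $g_{i'\ell'}\in K\setminus S$. By symmetry, there is also some $g_{i\ell}\in K\setminus S$. But $\theta_i,g_{i\ell},g_{i'\ell'},\theta_{i'}$ is then a path in $M$ that avoids $S$, contradicting $t\in I(G_0)$. ∎

**Theorem 12.** *The smallest price of a valid rule for an arrowhead of FCI lies between $(1-o(1))\,d^2/(8\log_2d)$ and $\binom d2$.*

**Proof.** Proposition 1 gives the upper bound. By Lemmas 9–11 and Proposition 2, the price is at least $am$. The construction uses $2+2m+a(r+1)$ vertices, and we leave any others isolated. Take $m=\lfloor d/4\rfloor$ and the least $r\ge2$ with $\binom r{\lfloor r/2\rfloor}\ge m$, so that $r=(1+o(1))\log_2d$. The choice $a=\lfloor(d-2-2m)/(r+1)\rfloor$ gives the lower bound. ∎

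Maxima and union bounds therefore do give p-values for the arrowheads of FCI, as Strobl et al. expected. In the worst case, however, no rule improves on family-wise control by more than a logarithmic factor.

## 6. Controlling the False Discovery Rate

We return to DAGs. An FDR procedure should tolerate larger p-values when it makes more discoveries. Fix an in-degree bound $k$. A procedure has *slope* $\tau$ if the following holds for every DAG $G$ of in-degree at most $k$ with $R\ge1$ arrows: it reports exactly those arrows on $p^{G,\varepsilon}$ whenever $\varepsilon\le\min(\alpha,\tau R)$.

Applying the procedure of Benjamini and Yekutieli (2001) to $F^*$ for all ordered pairs gives a slope of order $q/(d^3\log d)$. We can do better because all arrows into $B$ share the list $\mathcal T_B$. Put

$$\tau^*=\frac{q}{k\,d(d-1)\,h_{kd}}.$$

As candidates, take the arrows output by PC that have a certificate with accepted trusted tests, keeping at most $k$ into each vertex. Give each candidate the smallest score of such a certificate. Find the largest $R$ for which at least $R$ candidates have score at most $\tau^*R$, and report those candidates.

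**Theorem 13.** *This procedure controls the FDR at level $q$ and has slope $\tau^*$. Conversely, let $k\ge2$ and $d\ge\max(2k,2/\alpha)$. If a procedure controls the FDR at level $q$ and has slope $\tau$, then*

$$\tau\le\frac{32\,q}{k\,d^2\,h_{\lfloor d/2k\rfloor}}.$$

*In particular, the best slope is of order $q/(kd^2\log d)$ for $2\le k\le d^{0.99}$ and large $d$.*

**Proof.** The slope $\tau^*$ follows from Lemma 4. For FDR control we adapt the argument of Blanchard and Roquain (2008). Put $Y_B=\min_{t\in\mathcal T_B}p_t$, which is infinite if $\mathcal T_B$ is empty, and $J_B=\max(1,\lceil Y_B/\tau^*\rceil)$. By (V),

$$\Pr(J_B\le j)\le(d-1)\tau^*j.$$

The maximality of $R$ ensures that exactly $R$ arrows are reported. By Lemma 5, a false reported arrow into $B$ implies $J_B\le R\le kd$. Summation by parts now gives

$$\mathrm{FDR}\le\sum_B k\,\mathbb E\left[\frac{\mathbf 1\{J_B\le kd\}}{J_B}\right]\le kd\,(d-1)\,\tau^*h_{kd}=q.$$

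For the converse we mix over scales, as in Hommel (1983) and Guo and Rao (2008). Let $H$ consist of $N_1=\lfloor d/2k\rfloor$ disjoint complete DAGs on $k$ vertices, together with $N_2=d-kN_1\ge d/2$ isolated vertices. This DAG has no arrows.

Suppose that we attach a leaf to the vertex $c$ in position $\lfloor k/2\rfloor+1$ of a clique. The v-structures orient the edges into $c$, and Rule 1 orients the edges out of $c$. Rule 2 then orients the edges from vertices before $c$ to vertices after it. This creates at least $\lfloor k^2/4\rfloor+1\ge k^2/4$ arrows, and the in-degree remains at most $k$.

Put $\eta=\tau k^2/4$ and $q'=\eta N_1N_2h_{N_1}$, and suppose that $q'>q$. After lowering $\tau$, we may assume that $q<q'\le1$. For each $j=1,\dots,N_1$, do the following with probability $\eta N_1N_2/j$. Choose a uniformly random matching of $j$ isolated vertices to $j$ cliques, attach the leaves as above to obtain $G$, and draw $p^{G,j\eta}$. With the remaining probability $1-q'$, draw $p^{H,\eta}$.

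Condition (Z) holds because $j\eta\le N_1\eta\le1/N_2\le\alpha$. A test in $I(H)$ receives a p-value below one only if it joins an isolated vertex to the clique matched with it. Given $j$, this has probability at most $j/(N_1N_2)$. The test therefore receives each value $j\eta$ with probability at most $\eta$, which gives (V).

Each graph $G$ has $R\ge jk^2/4$ arrows, so $j\eta\le\tau R$ and the procedure reports them. All of them are false for $H$, so the FDR is at least $q'>q$. This contradiction shows that $\tau\le4q/(k^2N_1N_2h_{N_1})$. We finish with $N_1\ge d/4k$ and $N_2\ge d/2$. ∎

Local procedures cannot achieve this gain. In the proof of Theorem 8, keep only the graphs with $i\le m/2$. There are $N'=(1+o(1))d^2/24$ of them, and each has in-degree two and at least $d/4$ arrows. Let $q/N'<\varepsilon\le1/N'$. A test in $I(H)$ is affected by only one $Y$, so it falls below one with probability at most $1/(d-m)$. The distribution used in that proof is therefore still admissible for large $d$.

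A local procedure that controls the FDR must consequently report nothing on one of these graphs, although $\varepsilon$ can be of order $q/d^2$. The procedure above, with $k=2$, recovers all of their arrows whenever $\varepsilon\le\min\{\alpha,\,q/(8d\,h_{2d})\}$.

## 7. Conclusion

Under the assumptions of PC-p, the p-value of an arrow costs a factor of exactly $d-2$ and needs two trusted independences. The factor becomes quadratic if only nearby pairs are used, and nearly quadratic if latent confounders are allowed.

These are worst-case results for rules that know only that each CI p-value is valid. A rule that exploits the joint distribution of particular tests may pay less, and for Gaussian data we prove only the weaker bound in the Appendix. We leave open the logarithmic gap in Theorem 12, as well as the price of an edge mark in cyclic models.

## Appendix: Gaussian Data

The distributions in Proposition 2 are adversarial. We show here that a factor of $d^{1/2-o(1)}$ is needed even with Fisher's $z$-test, and even if the p-value may be any statistic of the $n$ observations. This includes methods based on sample splitting.

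Fix $\delta\in(0,1/2)$. Put $N=d-2$, $\lambda=\sqrt{2\log N}$ and $\mu=(1-\delta)\lambda$. Under $P_0$, let $A,e,U_1,\dots,U_N$ be independent standard normal variables, and let $B=(A+e)/\sqrt2$. Under $P_u$, change only the correlation of $e$ and $U_u$, to $\mu/\sqrt n$. These distributions are faithful to the graphs $H$ and $G_u$ of Section 4.1.

**Proposition 14.** *Let $n\to\infty$ and then $d\to\infty$. Under $P_u$, with probability tending to one, every test outside $I(G_u)$ has Fisher p-value at most $N^{-1/2+\delta}$. Yet any statistic $F$ with $P_0(F\le s)\le s$ satisfies $N^{-1}\sum_uP_u(F\le s)\le s+o(1)$.*

**Proof.** For fixed $d$, the p-values for the pair $A,B$ tend to zero. Up to isolated conditioning variables, the other tests outside $I(G_u)$ are $(U_u,B\mid\emptyset)$, $(U_u,B\mid \{A\})$ and $(U_u,A\mid \{B\})$. The isolated variables change their statistics by $o_P(1)$. The three statistics are asymptotically normal with unit variance and means $\mu/\sqrt2$, $\mu$ and $-\mu/\sqrt2$. A statistic $z$ has p-value at most $\exp(-z^2/2)$. The first claim follows because $(1-\delta)^2/2>1/2-\delta$.

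For the second claim we use a truncated second moment, as in Ingster (1997). Under $P_0$, as $n\to\infty$, the likelihood ratio of the uniform mixture of the $P_u$ converges in distribution to

$$L=\frac1N\sum_{u=1}^N\exp(\mu\xi_u-\mu^2/2),$$

where the $\xi_u$ are independent standard normal variables. The total variation distance between the mixture and $P_0$ therefore tends to $\mathbb E(1-L)_+$.

Let $L'\le L$ keep only the terms with $\xi_u\le\lambda$, and let $\Phi$ be the standard normal distribution function. As $d\to\infty$,

$$\mathbb EL'=\Phi(\lambda-\mu)\to1,\qquad \operatorname{Var}L'\le\frac{\exp(\mu\lambda-\mu^2/2)}N=\exp\big(-(\lambda-\mu)^2/2\big)\to0.$$

Hence $\mathbb E(1-L)_+\to0$, which proves the claim. ∎
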